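# Determining the Order of the Jumps in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

Methods for detecting jumps in the $m$th derivative of a regression function usually take $m$ as given. We find how large the jumps must be for $m$ to be determined from the data when their number and positions are unknown and higher derivatives may also jump. The design is equally spaced, the errors are sub-Gaussian, and orders up to $M$ are considered. The function has Hölder smoothness $\beta\ge M+2$ between jumps that are at least $1/N$ apart, where $N\asymp n^\kappa$ and $0\le\kappa<1$. We obtain the minimax rate for the sum of squared jump sizes for every such $m$ and $\kappa$, with no logarithmic gap. An $O(n)$ algorithm that uses $\beta$ and $N$ attains it, and the lower bound holds for Gaussian errors. For bounded $N$ and $m\ge1$, the critical jump size is $n^{-(\beta-m+1)/(4\beta+2)}$, which always exceeds $n^{-1/4}$. For $m\ge1$, the same rate is minimax for a smooth unknown edge in $d$ dimensions, provided that the design is uniform and $\beta\ge M+1+d/2$.

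KEY WORDS: Edge type; Kink; Least squares coefficient; Minimax separation rate; Nonparametric jump regression model; Richardson extrapolation.

## 1. INTRODUCTION

A sudden change can take several forms. Replacing an instrument shifts the level of a record, a new policy alters its slope, and switching on a force alters the curvature of a trajectory. Which derivative jumps therefore says something about the cause. Consider the model

$$Y_i=f(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1.1}$$

where $f$ is smooth except at unknown points $s_1<\dots<s_p$. Define

$$a_{jr}=f^{(r)}(s_j+)-f^{(r)}(s_j-),\qquad \gamma_r(f)=\sum_{j=1}^p a_{jr}^2 .\tag{1.2}$$

The *order* of the jumps is the smallest $m$ with $\gamma_m(f)>0$. Jumps of order 0 are steps, and jumps of order 1 are kinks. Our objective is to find how large $\gamma_m$ must be for $m$ to be recoverable, and to recover it.

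*Example 1.1.* Let $x=t-1/2$, $f_0=\frac12x^2I_{\{x\ge0\}}$, and $f_1=\frac12(x^2-\delta^2)I_{\{x\ge\delta\}}$. Both functions have a conspicuous break. That of $f_0$ has order 2, whereas $f_1$ has a kink of size $\delta$. Yet $|f_1-f_0|\le\delta^2/2$, so under Gaussian noise they cannot be distinguished if $\delta=o(n^{-1/4})$. Moving a jump slightly imitates a jump of lower order.

Qiu and Yandell (1998) detected jumps of a given order from the top coefficients of local least squares (LS) polynomials. They left three problems open: determining $m$, selecting the window width, and passing to several variables. For known order, optimal rates for the jump position were found by Goldenshluger, Tsybakov, and Zeevi (2006); see also Cheng and Raimondo (2008). Yu, Chatterjee, and Xu (2022) located breaks of arbitrary orders in piecewise polynomials. Hidalgo, Lee, and Seo (2017) and Chen (2021) studied the choice between a step and a kink in segmented linear models. Müller and Stadtmüller (1999) estimated $\gamma_0$ and tested it against a smooth null hypothesis. To our knowledge, minimax rates for determining a general order, or for doing so with a growing number of jumps, have not been published.

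In this article, we add up products of the top LS coefficients over the whole design. The mean of this sum is nearly an odd polynomial in the window width $h$, and its lowest term is a known multiple of $\gamma_mh^{2m+1}$. The jump positions do not appear in the polynomial, so extrapolation to $h=0$ recovers $\gamma_m$ without locating any jump. This is optimal for every $m\ge1$. For $m=0$ an additional step is needed.

The criterion is derived in Section 2. Section 3 gives the algorithm and the main theorems. Section 4 treats regression surfaces. Comparisons are made in Section 5, and Section 6 has some closing remarks. All proofs are in the Appendixes.

## 2. THE ORDER-DETERMINATION CRITERION

Fix an integer $M\ge0$ and constants $\beta\ge M+2$, $L>0$, and $\sigma>0$. Put $q=\lceil\beta\rceil-1$. We make two assumptions.

**AS1.** There are points $0=s_0<s_1<\dots<s_{p+1}=1$, with $p\ge0$, whose spacings are at least $\Delta$. The function $f$ is right-continuous, and continuous at 1. On each $(s_j,s_{j+1})$, we have $|f^{(r)}|\le L$ for $0\le r\le q$ and $|f^{(q)}(t)-f^{(q)}(t')|\le L|t-t'|^{\beta-q}$. The number $N=1/\Delta$ satisfies $N\ge2M+6$ and $N\asymp n^\kappa$ for a fixed $\kappa\in[0,1)$.

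**AS2.** The errors are independent with mean 0, and $Ee^{x\varepsilon_i}\le e^{\sigma^2x^2/2}$ for all real $x$.

Let $m(f)$ be the smallest $m\le M$ with $\gamma_m(f)>0$, and let $m(f)=M+1$ if there is none. Let $\mathcal F_m$ be the class of functions satisfying AS1 with $m(f)\ge m$. Constants $c$ and $C$ and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $f$. We write $x_+^0=I_{\{x\ge0\}}$.

### 2.1 Jumps of General Order

Divide the data into subsamples $e=0,1,2$ according to $i$ modulo 3. Using the points of subsample $e$ in $[t-h,t+h]$, fit an LS polynomial of degree $q+1$ in the variable $(t_i-t)/h$. Call its top coefficient $B_e(t,h)$, and set

$$V(t,h)=B_1(t,h)B_2(t,h).$$

The two factors are independent, so the error variance does not bias $V$. A fit that is not uniquely defined is set to 0.

Let $\varphi$ be the multiple of the Legendre polynomial of degree $q+1$ for which $\int_{-1}^1\varphi(x)x^{q+1}dx=1$. For $0\le r\le q$, define

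$$\Phi_r(v)=\int_{-1}^1\varphi(x)\frac{(x-v)_+^r}{r!}\,dx,\qquad \omega_r=\int\Phi_r^2>0 .$$

Away from the jumps, $EB_e(t,h)$ is nearly 0. Near $s_j$, it is nearly $\sum_ra_{jr}h^r\Phi_r((s_j-t)/h)$. Appendix A shows that, as a consequence,

$$\frac1n\sum_iEV(t_i,h)\approx\sum_{l=0}^q\omega_lh^{2l+1}\sum_jT_{jl},\qquad T_{jl}=\sum_{\substack{r+r'=2l\\0\le r,r'\le q}}(-1)^{r-l}a_{jr}a_{jr'}.\tag{2.1}$$

If $f\in\mathcal F_m$, then $T_{jm}=a_{jm}^2$, however large the higher-order jumps are. To isolate this term, solve the Vandermonde system

$$\sum_{k=1}^{q+1}c_{mk}k^{2l+1}=I_{\{l=m\}}/\omega_m,\qquad l=0,\dots,q.\tag{2.2}$$

For a subset $I$ of $I_0=[\Delta/2,1-\Delta/2]$, define

$$\Gamma_m(I,h)=\frac1{nh^{2m+1}}\sum_{k=1}^{q+1}c_{mk}\sum_{t_i\in I}V(t_i,kh).$$

When $m\ge1$, and also when $m=0$ and $\kappa\ge1/3$, our criterion is

$$\hat\gamma_m=\Gamma_m(I_0,h_*),\qquad h_*=\min\Big\{\frac{\Delta}{4q+4},\ (nN)^{-1/(2\beta+1)}\Big\}.\tag{2.3}$$

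The same window serves for all of these orders.

### 2.2 Steps Among Widely Spaced Kinks

Now let $m=0$ and $\kappa<1/3$. A small step that accompanies a large kink is best seen in a window of width about $n^{-1/3}$. Using so narrow a window everywhere would collect too much noise. We therefore use subsample 0 to decide where to narrow it.

In this subsection $B_e$, $V$, and $\Gamma_0$ are computed with $q=1$. This is legitimate because AS1 implies the same assumption with $\beta=2$. Put

$$h_0=n^{-1/3},\qquad D=\Delta/h_0,\qquad H=h_0D^{1/3},\qquad\tau=h_0D^{-1/6}\log n .$$

**The Zero-Order Refinement**

1. Flag $t_i\in I_0$ if $|B_0(t_i,H)|>\tau$. Cut the flagged points into groups at gaps longer than $2H$. Represent each group by its leftmost point $x$.
2. For each group, fit LS lines to subsample 0 on $[x-4H,x-2H]$ and $[x+2H,x+4H]$. Let $\ell$ be the right line minus the left line, and let $\hat b$ be its slope. Call the group *sharp* if $|\hat b|\ge D^{-1/6}$ and the zero $z$ of $\ell$ satisfies $|z-x|\le2H$.
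3. For each sharp group, put $w=h_0/|\hat b|$ and $h_i=|t_i-z|/2$, and compute
$$S=\Gamma_0([z-4w,z+4w],w)+KU,\qquad U=\frac1n\sum_{w\le|t_i-z|\le6H}\frac{V(t_i,h_i)}{h_i}.$$
Here $K$ is an absolute constant, fixed in Appendix B.
4. Obtain $I_*$ by deleting $[x-4H,x+4H]$ from $I_0$ for each sharp group. Set $\hat\gamma_0=\Gamma_0(I_*,H)+\sum S$, where the sum is over the sharp groups.

*Remark 2.1.* The point $z$ is where the two lines meet, so a pure kink must lie very near it. The first term of $S$ measures a step close to $z$, and the second measures a step farther away.

## 3. THE ALGORITHM AND ITS OPTIMALITY

Define

$$R_0=N^{1/2}n^{-2/3}+\frac{N^{3/2}}n\tag{3.1}$$

and, for $1\le m\le M$,

$$R_m=N(nN)^{-\frac{\beta-m+1}{2\beta+1}}+\frac{N^m}{\sqrt n}+\frac{N^{2m+3/2}}n .\tag{3.2}$$

**The Order-Determination Algorithm**

1. Choose a sequence $\lambda_n\to\infty$, growing as slowly as desired.
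2. Compute $\hat\gamma_0,\dots,\hat\gamma_M$ as in Section 2.
3. Let $\hat m$ be the smallest $m$ with $\hat\gamma_m>\lambda_nR_m$. If there is none, let $\hat m=M+1$.

*Remark 3.1.* Once cumulative sums of $t_i^r$ and $t_i^rY_i$ are stored for each subsample, any local fit takes a bounded number of arithmetic operations. The algorithm therefore costs $O(n)$. It uses $M$, $\beta$, and $N$, but not $p$, $L$, or $\sigma$.

**Theorem 3.1.** Under AS1 and AS2, the following hold as $n\to\infty$.

(a) $\sup_{f\in\mathcal F_0}P_f\{\hat m<m(f)\}\to0$.

(b) For each $0\le m\le M$, $P_f\{\hat m=m\}\to1$ uniformly over $f\in\mathcal F_m$ with $\gamma_m(f)\ge4\lambda_nR_m$.

(The proof is in Appendix B.)

**Theorem 3.2.** Assume AS1, and let the errors be iid $N(0,\sigma^2)$. Let $0\le m\le M$ and $0<\theta_n\to0$. Let $\mathcal A_m$ consist of the piecewise polynomials $f\in\mathcal F_m$ of degree at most $m+1$ with $\gamma_m(f)\ge\theta_n\min(R_m,N)$. Then every estimator $\tilde m$ satisfies

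$$\sup_{f\in\mathcal F_{m+1}}P_f\{\tilde m\le m\}+\sup_{f\in\mathcal A_m}P_f\{\tilde m>m\}\ge1-o(1).$$

(The proof is in Appendix C.)

The truncation at $N$ only reflects the bound $\gamma_m\le4L^2N$. Thus $R_m$ is the minimax rate. Above it the order is found with probability tending to 1. Below it no method does better than guessing in the worst case.

*Remark 3.2.* For $m\ge1$, the three terms in (3.2) dominate in turn, with transitions at $\kappa=1/(2\beta)$ and $\kappa=1/(2m+3)$. For $m=0$, there is one transition, at $\kappa=1/3$, and smoothness beyond $\beta=2$ does not help.

*Remark 3.3.* The members of $\mathcal A_m$ satisfy AS1 for every larger $\beta$. Hence a method with property (a) at smoothness $\beta$ cannot improve on $R_m$ even over alternatives that are infinitely smooth between jumps. In particular, no data-driven window can improve on our rates while retaining (a).

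## 4. THE ORDER OF AN EDGE IN A REGRESSION SURFACE

Let $d\ge2$ and $Y_i=f(X_i)+\varepsilon_i$, where the $X_i$ are iid uniform on $[0,1]^d$. The errors are iid and independent of the design, with mean 0 and variance at most $\sigma^2$.

**AS3.** We have $f=g_0+g_1I_G$. The functions $g_0$ and $g_1$ on $\mathbb R^d$ have partial derivatives up to order $q$ bounded by $L$, and those of order $q$ are Hölder with exponent $\beta-q$ and constant $L$. The edge $\partial G$ is a compact hypersurface in $[\varrho,1-\varrho]^d$ with reach at least $\varrho$. Take orthonormal coordinates $(z',z_d)$ at any $y\in\partial G$, with last axis along the inward normal $\nu(y)$. Within distance $\varrho$ of $y$, the set $G$ is $\{z_d>\eta_y(z')\}$, where the derivatives of $\eta_y$ up to order $q+2$ are bounded by $L_0$. The constants $\varrho$ and $L_0$ are fixed so as to admit the balls concentric with the cube with radii in $[1/5,1/4]$.

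Here $\mathcal F_m$ is the class in which all derivatives of $g_1$ of order below $m$ vanish on $\partial G$. For $f\in\mathcal F_m$, put

$$a(y)=\partial_\nu^mg_1(y),\qquad\gamma_m(f)=\int_{\partial G}a^2\,dS .$$

Take a nonzero, radial, $C^\infty$ function $\varphi$ that is supported in the unit ball and orthogonal to polynomials of degree at most $q$. The $(q+1)$-fold Laplacian of a radial bump is an example. Put $\varphi_h=h^{-d}\varphi(\cdot/h)$ and $I=[\varrho/2,1-\varrho/2]^d$, and define

$$\hat{\mathcal E}(h)=\frac1{n(n-1)}\sum_{i\ne j}Y_iY_j\int_I\varphi_h(X_i-x)\varphi_h(X_j-x)\,dx .$$

Redefine $\Phi_m(v)=\int\varphi(z)(z_d-v)_+^m\,dz/m!$ and $\omega_m=\int\Phi_m^2$. Let the $c_{mk}$ solve $\sum_{k=1}^{2q+d}c_{mk}k^l=I_{\{l=2m+1\}}/\omega_m$ for $l=1,\dots,2q+d$. Run the algorithm of Section 3 with

$$\hat\gamma_m=h^{-2m-1}\sum_kc_{mk}\hat{\mathcal E}(kh),\qquad h=n^{-1/(2\beta+1)},\qquad R_m=n^{-\frac{\beta-m+1}{2\beta+1}}.$$

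**Theorem 4.1.** Assume AS3 and $\beta\ge M+1+d/2$. Then conclusions (a) and (b) of Theorem 3.1 hold. For $N(0,\sigma^2)$ errors and $1\le m\le M$, the conclusion of Theorem 3.2 holds with $\mathcal A_m=\{f\in\mathcal F_m:\gamma_m(f)\ge\theta_nR_m\}$.

(The proof is in Appendix D.)

The rate does not depend on $d$, and the edge is never estimated. We do not claim optimality for $m=0$ in this section.

## 5. COMPARISON WITH EXISTING METHODS

### 5.1 Related Ideas

The closest method is that of Müller and Stadtmüller (1999), who regressed squared differences on their span and read $\gamma_0$ from the slope. Formula (2.1) carries their idea to all orders and removes the effect of higher-order jumps. Porter and Yu (2015) also used a quadratic statistic to test for a step at an unknown position. That the fine-scale energy of a step edge is proportional to its squared contrast times its area is known in scattering theory as Porod's law (Porod 1951).

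The use of top LS coefficients and the grouping of flagged points follow Qiu and Yandell (1998). The U-statistic of Section 4 is a standard device for quadratic functionals (Bickel and Ritov 1988). The mixture bounds of Appendix C follow the method of Ingster and Suslina (2003).

For bounded $N$, (3.1) gives the step size $n^{-1/3}$. This scale is already known from segmented linear models (Hidalgo et al. 2017; Chen 2021). The new parts are its dependence on $N$, the rates (3.2), and Theorem 4.1.

### 5.2 Two Examples

First let $N$ be bounded and $m\ge1$. At known positions, one-sided local polynomials estimate $a_{jm}$ at the usual rate $n^{-(\beta-m)/(2\beta+1)}$, which approaches $n^{-1/2}$ as $\beta$ grows. At unknown positions, determining the order requires the polynomially larger size $n^{-(\beta-m+1)/(4\beta+2)}$. For a kink with $\beta=3$, the two rates are $n^{-2/7}$ and $n^{-3/14}$.

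Next let $1/(2m+3)<\kappa<\min\{1,2/(4m+1)\}$. Take the sum of spline bumps in Case 3 of Appendix C, scaled so that $\gamma_m=4\lambda_nR_m$ with $\lambda_n=\log n$. Deleting any one bump changes the Gaussian law of the data by $o(1)$ in total variation. Nevertheless, the algorithm finds $m$. Thus the order can be determined when the individual features cannot be detected.

## 6. CONCLUDING REMARKS

We have found the minimax rates for determining the order of the jumps, together with a linear-time algorithm and explicit windows that attain them. The results are asymptotic, and no simulations are reported. Open questions include (a) the rates when $\beta<m+2$, (b) sharp constants and finite-sample thresholds, and (c) the multivariate rates when $m=0$ or $\beta<m+1+d/2$.

## APPENDIX A: MOMENTS OF THE LS COEFFICIENTS

Assume AS1 and AS2. All windows below are centered in $I_0$ and have half-width at most $\Delta/4$, and $nh\to\infty$. Write

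$$A_j(h)=\sum_{r\le q}|a_{jr}|h^r,\qquad |I|_n=n^{-1}\#\{i:t_i\in I\}.$$

**Lemma A.1.** If $[t-h,t+h]$ contains no $s_j$, then $EB_e(t,h)=O(h^\beta)$. If it contains $s_j$, then

$$EB_e(t,h)=\sum_{r=0}^qa_{jr}h^r\Phi_r\Big(\frac{s_j-t}h\Big)+O\Big(h^\beta+\frac{A_j(h)}{nh}\Big).$$

*Proof.* Let $x_i=(t_i-t)/h$. The Gram matrix of the fit, multiplied by $3/(nh)$, is within $O(1/(nh))$ of the Gram matrix of the monomials in $L^2[-1,1]$. Hence the weight of $Y_i$ in $B_e$ is $\frac3{nh}\{\varphi(x_i)+O(1/(nh))\}$. These weights annihilate polynomials of degree at most $q$ exactly.

On the window, $f(u)$ equals such a polynomial plus $O(h^\beta)$, plus $\sum_ra_{jr}(u-s_j)_+^r/r!$ if $s_j$ is present. The last term produces Riemann sums of functions of bounded variation, and these give the formula. ∎

**Lemma A.2.** Suppose that each interval $[s_j-(q+1)h,s_j+(q+1)h]$ is either contained in $I$ or disjoint from it. Let $\mathcal J$ index those contained in $I$. Then

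$$E\Gamma_m(I,h)=\sum_{j\in\mathcal J}T_{jm}+h^{-2m-1}O\Big(|I|_nh^{2\beta}+\sum_{j\in\mathcal J}\big\{A_j(h)h^{\beta+1}+A_j(h)^2/n\big\}\Big).$$

*Proof.* Each $\Phi_r$ is Lipschitz and vanishes outside $(-1,1)$, and $\Phi_r'=-\Phi_{r-1}$. Integration by parts gives

$$\int\Phi_r\Phi_{r'-1}=-\int\Phi_{r-1}\Phi_{r'},\qquad1\le r,r'\le q.$$

Therefore $\int\Phi_r\Phi_{r'}$ is 0 when $r+r'$ is odd and is $(-1)^{r-l}\omega_l$ when $r+r'=2l$.

Insert Lemma A.1 into $EV=EB_1\,EB_2$. The remainders contribute $O(h^{2\beta})$ at every point, and a further $O(A_jh^\beta+A_j^2/(nh))$ at the $O(nh)$ points near $s_j$. Replacing the normalized sum of the main terms near $s_j$ by an integral costs $O(A_j^2/n)$. This proves (2.1), restricted to $I$ and with the stated error, at each width $kh$. Now apply (2.2). ∎

**Lemma A.3.** For half-widths $h_i\asymp h$ and numbers $|u_i|\le C$,

$$\operatorname{var}\Big\{\frac1n\sum_{t_i\in I}u_iV(t_i,h_i)\Big\}\le\frac C{n^2}\sum_{e=1}^2\sum_{t_i\in I}\{EB_e(t_i,h_i)\}^2+\frac{C|I|_n}{n^2h}.$$

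In particular, with $\sum'$ extending over the $s_j$ within $(q+1)h$ of $I$,

$$\operatorname{var}\Gamma_m(I,h)\le\frac C{h^{4m+2}}\Big\{\frac{|I|_nh^{2\beta}+h\sum'A_j(h)^2}n+\frac{|I|_n}{n^2h}\Big\}.\tag{A.1}$$

*Proof.* Write the vector of the $B_e(t_i,h_i)$ as $\mu_e+W_e\varepsilon^{(e)}$. The entries of $W_e$ are $O(1/(nh))$, and each row and column has $O(nh)$ nonzero entries. Thus its operator norm is bounded, and $\|W_e\|_F^2\le C|I|_n/h$.

The two terms linear in the errors have variances at most $C\|\mu_e\|^2/n^2$. The bilinear term has variance at most $\sigma^4n^{-2}\|W_1^T\operatorname{diag}(u_i)W_2\|_F^2\le C|I|_n/(n^2h)$. Lemma A.1 then gives (A.1). ∎

## APPENDIX B: PROOF OF THEOREM 3.1

Let $f\in\mathcal F_m$ and $\gamma=\gamma_m(f)$. We show that, for large $n$,

$$\begin{gathered}E\hat\gamma_m\ge\gamma/2-CR_m,\qquad|E\hat\gamma_m|\le CR_m\ \text{ if }\gamma=0,\\ \operatorname{var}\hat\gamma_m\le C(\gamma R_m+R_m^2).\end{gathered}\tag{B.1}$$

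For the refinement of Section 2.2, these moments are conditional on subsample 0, and (B.1) holds on an event whose probability tends to 1.

By Chebyshev's inequality, (B.1) gives $P\{\hat\gamma_m>\lambda_nR_m\}\le C/\lambda_n^2+o(1)$ if $\gamma=0$. It also gives $P\{\hat\gamma_m\le\lambda_nR_m\}\le C/\lambda_n+o(1)$ if $\gamma\ge4\lambda_nR_m$. Applying the first bound to every order below $m(f)$ proves (a). The second bound then proves (b).

### B.1 The Criterion (2.3)

Put $h=h_*$ and

$$e_1=Nh^{\beta-m+1},\qquad e_2=(Nh^{1-2m}/n)^{1/2},\qquad e_3=n^{-1}h^{-2m-3/2}.$$

We have $p\le N$, $A_j(h)\le|a_{jm}|h^m+Ch^{m+1}$, and $\beta\ge m+2$. Lemma A.2 and (A.1) therefore give

$$\begin{aligned}|E\hat\gamma_m-\gamma|&\le C\Big\{h^{2\beta-2m-1}+h^{\beta-m}\sqrt{N\gamma}+Nh^{\beta-m+1}+\frac\gamma{nh}+\frac{Nh}n\Big\}\\&\le C\{e_1+\sqrt{\gamma e_1}+e_2\}+o(\gamma),\\ \operatorname{var}\hat\gamma_m&\le C\{\gamma e_3+e_2^2+e_3^2\}.\end{aligned}$$

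It remains to check that $e_1+e_2+e_3\le CR_m$.

Let $m\ge1$. If $h=(nN)^{-1/(2\beta+1)}$, then $e_1=e_2$ is the first term of (3.2), and $e_3=Nh^{2\beta-2m-1/2}\le e_1$. Otherwise $h\asymp1/N$. Then $e_1$ is at most the first term, and $e_2$ and $e_3$ have the orders of the other two.

Let $m=0$ and $\kappa\ge1/3$. Then $h\asymp1/N$, so $e_1\le CN^{-2}$, $e_2\asymp n^{-1/2}$, and $e_3\asymp N^{3/2}/n$. The last of these dominates. This proves (B.1) for (2.3).

### B.2 The Zero-Order Refinement

Here $q=1$, $\beta=2$, and

$$\Phi_0(v)=\tfrac{15}8v(1-v^2),\qquad\Phi_1(v)=\tfrac{15}{32}(1-v^2)^2,\qquad|v|\le1.$$

The number $D\le1/h_0$ grows as a power of $n$. From the definitions,

$$H=o(\Delta),\quad H^2\le(nH)^{-1/2}=\frac\tau{\log n},\quad\tau=o(h_0),\quad\frac\tau H=o(D^{-1/6}),\quad NH^3=h_0^2 .$$

When one jump is under discussion, we write $s$, $a$, and $b$ for $s_j$, $a_{j0}$, and $a_{j1}$.

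*The pilot fits.* Consider all $B_0(t_i,H)$ with $t_i\in I_0$. Consider also the intercepts and $H$-scaled slopes of the lines fitted to subsample 0 in the windows of half-width $H$ centered at $t_i\pm3H$. Let $\Omega$ be the event that each of these is within $\tau/2$ of its mean. By AS2, $P(\Omega^c)\le Cne^{-c\log^2n}$. Fix a value of subsample 0 in $\Omega$.

By Lemma A.1, every flagged point is within $H$ of some $s_j$. Hence distinct groups belong to distinct jumps. Taylor expansion on each side of $s$ gives, for its group,

$$\ell(s)=a+O(\tau),\qquad\hat b=b+o(D^{-1/6}).\tag{B.2}$$

Call a jump sharp if it has a sharp group. A jump that is not sharp is of one of three kinds.

- It has no flagged point. Lemma A.1 and the linear independence of $\Phi_0$ and $\Phi_1$ give $|a|+|b|H\le C\tau$, so $|b|\le D^{-1/6}$.
- It has $|\hat b|<D^{-1/6}$. Then $|b|\le2D^{-1/6}$.
- It has $|\hat b|\ge D^{-1/6}$ and $|z-s|>H$. Then $|a|\ge|\hat b|H-C\tau\ge|b|H/2$.

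In all three cases,

$$A_j(H)^2\le C(a^2+D^{-1/3}H^2).\tag{B.3}$$

*The term $\Gamma_0(I_*,H)$.* Lemma A.2 applies with $\mathcal J$ the set of jumps that are not sharp. Using $A_j(H)\le|a_{j0}|+2LH$ and $NH^3=h_0^2$, we get

$$E\Gamma_0(I_*,H)=\sum_{j\in\mathcal J}a_{j0}^2+O(h_0^2+h_0\sqrt\gamma)+o(\gamma).\tag{B.4}$$

By (A.1) and (B.3), its variance is at most

$$C\Big\{\frac{H^2}n+\frac\gamma{nH}+\frac{ND^{-1/3}H}n+\frac1{n^2H^3}\Big\}\le C(\gamma h_0^2+Nh_0^4).\tag{B.5}$$

*The mean of $S$.* For a sharp jump, let $u=|s-z|\le3H$. Because $|\ell(s)|=|\hat b|u$, (B.2) gives

$$|a|=h_0u/w+o(h_0),\qquad|b|w=(1+o(1))h_0,\qquad ch_0\le w\le h_0D^{1/6}.\tag{B.6}$$

Put $\rho=h_0^2N^{-1/2}$. Then $H^4$, $h_0w^2$, and $h_0^2/(nw)$ are all $O(\rho)$. Also $H^4=o(h_0^2)$.

A window used in $U$ contains $s$ only if $t_i$ is on the same side of $z$ as $s$ and $2u/3\le|t_i-z|\le2u$. This forces $u\ge w/2$, and then (B.6) gives

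$$A_j(h_i)\le|a|+|b|u\le3|a|.\tag{B.7}$$

Let $\mu_i=a\Phi_0(v_i)+bh_i\Phi_1(v_i)$, where $v_i=(s-t_i)/h_i$. We apply Lemma A.1 with the inequality $(\mu+x)(\mu+y)\ge\mu^2/2-3\max(x^2,y^2)$. The result is

$$EU\ge\frac1{2n}\sum_{w\le|t_i-z|\le6H}\frac{\mu_i^2}{h_i}-CH^4-o(a^2).\tag{B.8}$$

Suppose that $u\le2w$. Then $A_j(w)\le Ch_0$, and Lemma A.2 shows that the first term of $S$ has mean $a^2+O(\rho)$. With (B.8), this gives $ES\ge\frac34a^2-C\rho$. If $a=0$, then $u=o(w)$ by (B.6), so we are in this case and no window of $U$ contains $s$. Then $|EU|\le CH^4$ and $|ES|\le C\rho$.

Suppose that $u>2w$. Then $|a|\ge(2-o(1))h_0$ and $A_j(2w)\le3|a|$. By Lemma A.1, the first term of $S$ has mean at least $-C_1a^2$ for large $n$, with $C_1$ an absolute constant. The whole range $[2u/3,2u]$ now lies in $[w,6H]$. By reflection, assume $s>z$, and substitute $t-z=2u/(v+2)$. This yields

$$\frac1n\sum_i\frac{\mu_i^2}{h_i}=\int_{-1}^1\Big\{a\Phi_0(v)+bu\frac{\Phi_1(v)}{v+2}\Big\}^2\frac{2\,dv}{v+2}+o(a^2).$$

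The function $\Phi_0$ is not a multiple of $\Phi_1/(v+2)$, so the integral is at least $4c_1a^2$ for an absolute $c_1>0$. Thus $EU\ge c_1a^2$ by (B.8). We fix $K=(C_1+1)/c_1$, which gives $ES\ge a^2$.

There are at most $N$ sharp jumps, and $N\rho\le R_0$. Combining these bounds with (B.4) proves the two statements about the mean in (B.1).

*The variance of $S$.* By (A.1), (B.6), and $1/(nw)\le Ch_0^2$, the first term of $S$ has variance at most $C(a^2h_0^2+h_0^4)$. Split $U$ into the shells $\xi\le|t_i-z|<2\xi$, where $\xi=2^kw\le6H$. By Lemma A.3 and (B.7), a shell has standard deviation at most

$$C\{(\xi^3/n)^{1/2}+|a|(n\xi)^{-1/2}+(n\xi)^{-1}\}.$$

These bounds sum geometrically to at most $C(h_0^2+|a|h_0)$. Hence $\operatorname{var}S\le C(a^2h_0^2+h_0^4)$.

Different sharp groups use disjoint observations, so their variances add. With (B.5), we obtain $\operatorname{var}\hat\gamma_0\le C(\gamma h_0^2+Nh_0^4)$. This completes the proof of (B.1). ∎

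## APPENDIX C: PROOF OF THEOREM 3.2

It suffices to find a function $f_0\in\mathcal F_{m+1}$ and a prior on $\mathcal A_m$ whose data laws are at total variation distance $o(1)$. Write $\langle f,g\rangle=\sigma^{-2}\sum_if(t_i)g(t_i)$, with norm $\|\cdot\|$. For a single alternative $f_1$, it is enough that $\|f_1-f_0\|\to0$. For a prior, it is enough that the second moment of the likelihood ratio,

$$E\exp\langle f-f_0,f'-f_0\rangle,\tag{C.1}$$

tends to 1. Here $f$ and $f'$ are independent draws from the prior.

Let $J=\lfloor N/(2m+6)\rfloor\asymp N$. We place $J$ bumps with disjoint supports at the origins $o_j=\Delta+(j-1)(2m+6)\Delta$, and describe each in the coordinate $x=t-o_j$. Put $\theta=C'\theta_n$. The constant $C'$ is chosen large enough that the alternatives below belong to $\mathcal A_m$.

For a small constant $b>0$, define the B-spline

$$\psi(x)=\frac b{(m+1)!}\sum_{k=0}^{m+2}(-1)^k\binom{m+2}k(x-2k\Delta)_+^{m+1}.$$

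It is supported on $[0,(2m+4)\Delta]$ and equals $Q_0(x)=bx^{m+1}/(m+1)!$ on $[0,2\Delta]$. For $m\ge1$ and $0<\delta\le\Delta$, let

$$Q_1(x)=\frac b{(m+1)!}(x-\delta)^m(x+m\delta).$$

This polynomial has a zero of order $m$ at $\delta$, with $Q_1^{(m)}(\delta)=b\delta$. Its coefficient of $x^m$ is 0. Thus $Q_1-Q_0$ has degree at most $m-1$, and its coefficient of $x^r$ is $O(b\delta^{m+1-r})$.

Expand $Q_1-Q_0=\sum_{k=1}^{m+2}\alpha_k(x-2k\Delta)^{m+1}$. Scaling by $\Delta$ shows that $|\alpha_k|\le Cb\delta^2/\Delta^2$. The function

$$Z(x)=I_{\{x\ge0\}}\Big\{Q_1(x)-Q_0(x)-\sum_k\alpha_k(x-2k\Delta)_+^{m+1}\Big\}$$

vanishes beyond $(2m+4)\Delta$ and satisfies $|Z|\le Cb\delta^2\Delta^{m-1}$.

Put $\psi_1=(\psi+Z)I_{\{x\ge\delta\}}$. It equals $Q_1$ on $[\delta,2\Delta]$, so it has one jump of order $m$, of size $b\delta$. Its other jumps have order $m+1$. Its derivatives are $O(b)$, and its knots are at least $\Delta$ apart. For small $b$, the sum $f_1$ of $J$ copies of $\psi_1$ therefore lies in $\mathcal F_m$, with $\gamma_m(f_1)=Jb^2\delta^2$.

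*Case 1: $m\ge1$ and $N\le n^{1/(2\beta)}$.* The first term of (3.2) dominates. Let $h=(nN)^{-1/(2\beta+1)}\le\Delta$ and $\delta^2=\theta h^{\beta-m+1}$, so that $\delta\le h/2$ for large $n$. Let $\chi$ be smooth, equal to 1 on $[-1/2,1/2]$, and 0 outside $(-1,1)$. Form $f_0$ from $J$ copies of

$$\psi_0=\psi+\{1-\chi(x/h)\}Z .$$

This bump equals $Q_0$ on $[0,h/2]$, so it has no jump of order $m$ or less. For $r\le q+1$, the $r$th derivative of $\chi(x/h)(Q_1-Q_0)$ is $O(b\delta^2h^{m-1-r})=O(bh^{\beta-r})$. Its Hölder norm is therefore $O(b)$, and $f_0\in\mathcal F_{m+1}$.

The difference $\psi_1-\psi_0$ equals $-Q_0$ on $[0,\delta)$ and $\chi(x/h)(Q_1-Q_0)$ from $\delta$ on. It is supported on $[0,h]$ and is $O(\delta^2h^{m-1})$. Thus

$$\|f_1-f_0\|^2\le CNn\delta^4h^{2m-1}=C\theta^2\to0 .$$

*Case 2: $m\ge1$ and $n^{1/(2\beta)}<N\le n^{1/(2m+3)}$.* The second term dominates. Let $\delta^2=\theta N^{m-1}n^{-1/2}$, which is at most $\Delta^2$ for large $n$. Form $f_0$ from $J$ copies of $\psi$. Since $|\psi_1-\psi|\le C\delta^2\Delta^{m-1}$,

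$$\|f_1-f_0\|^2\le Cn\delta^4\Delta^{2m-2}=C\theta^2\to0 .$$

*Case 3: $m\ge0$ and $N>n^{1/(2m+3)}$.* The last term of $R_m$ dominates. Let $f_0=0$ and $a^2=\theta\min(N^{2m+1/2}/n,1)$. Attach independent random signs to $J$ copies of

$$\frac a{m!}\sum_{k=0}^{m+1}(-1)^k\binom{m+1}k(x-2k\Delta)_+^m .$$

For large $n$, the sum lies in $\mathcal F_m$ and has $\gamma_m\ge Ja^2$. The $j$th bump has squared norm $\zeta_j\le Cna^2\Delta^{2m+1}\le C\theta N^{-1/2}$. Hence (C.1) equals $\prod_j\cosh\zeta_j\le\exp(C\theta^2)\to1$.

*Case 4: $m=0$ and $N\le n^{1/3}$.* Form $f_0$ from $J$ copies of $\psi$, and let $\delta^2=\theta n^{-2/3}$. With $J_0=\lfloor\sqrt J\rfloor$, make $J_0$ disjoint sets of $J_0$ bumps. In each set, independently, choose one bump uniformly and replace it by $\psi I_{\{x\ge\delta\}}$. Then $\gamma_0=J_0b^2\delta^2\asymp\theta R_0$.

Each replacement has squared norm at most $\zeta=C\delta^2(n\delta+1)\to0$. Hence (C.1) is at most

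$$\{1+(e^\zeta-1)/J_0\}^{J_0}\le\exp(e^\zeta-1)\to1 .$$

The four cases cover all $m$ and $N$. ∎

## APPENDIX D: PROOF OF THEOREM 4.1

The $(m+1)$th derivative of $\Phi_m$ is, up to sign, a one-dimensional marginal of $\varphi$. This marginal is nonzero because the Fourier transform of $\varphi$ is radial and nonzero. Hence $\omega_m>0$, and $\hat\gamma_m$ is well defined.

*The mean.* Let $f\in\mathcal F_m$, $\gamma=\gamma_m(f)$, and $W(x)=\int\varphi_h(\xi-x)f(\xi)\,d\xi$. Then $\mathcal E(h):=E\hat{\mathcal E}(h)=\int_IW^2$. At distance more than $h$ from $\partial G$, we have $W=O(h^\beta)$.

For small $h$, every other point is uniquely $x=y-hv\nu(y)$, with $y\in\partial G$ and $|v|\le1$. The volume element is $h\,dv\,dS(y)$ times a polynomial in $h$ of degree at most $d-1$, with bounded coefficients and constant term 1. The reach condition also bounds the area of $\partial G$.

Use the coordinates at $y$, write $\eta=\eta_y$, and put $\tilde g(z)=g_1(z',z_d+\eta(z'))$. The substitution $\xi=(hz',hz_d+\eta(hz'))$ gives

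$$W(x)=\int_{z_d>0}\varphi\big(z',z_d+v+\eta(hz')/h\big)\,\tilde g(hz)\,dz+O(h^\beta).$$

The integrand vanishes outside a fixed bounded set. The function

$$\eta(hz')/h=\int_0^1z'\cdot\nabla\eta(uhz')\,du$$

vanishes at $h=0$ and has $q+1$ bounded derivatives in $h$. So the first factor of the integrand is a polynomial in $h$ with constant term $\varphi(z',z_d+v)$, up to $O(h^{q+1})$.

The function $\tilde g$ has bounded Hölder norm of order $\beta$ near 0. The derivatives of $g_1$ of order below $m$ vanish along $\partial G$, so its $m$th differential at $y$ vanishes whenever one argument is tangent. Thus the Taylor expansion of $\tilde g(hz)$ begins with $h^ma(y)z_d^m/m!$. Multiplying the two expansions, we obtain

$$W(x)=\sum_{r=m}^qh^rF_r(y,v)+O(h^\beta),\qquad F_m(y,v)=a(y)\Phi_m(v),$$

where the $F_r$ are bounded and do not depend on $h$. Squaring and integrating, and using $\beta\ge m+2$, we find

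$$\mathcal E(h)=\omega_m\gamma h^{2m+1}+\sum_{l=2m+2}^{2q+d}\pi_lh^l+O\big(h^{\beta+m+1}\sqrt\gamma+h^{\beta+m+2}\big),$$

with coefficients $\pi_l$ that do not depend on $h$. The weights $c_{mk}$ remove the middle sum. Therefore, at $h=n^{-1/(2\beta+1)}$,

$$|E\hat\gamma_m-\gamma|\le C(h^{\beta-m}\sqrt\gamma+h^{\beta-m+1})\le C(\sqrt{\gamma R_m}+R_m).$$

*The variance.* The expansion of $W$ also gives $\mathcal E(h)\le C(\gamma h^{2m+1}+h^{2m+3})$. Let $\Lambda(\xi,\xi')=\int_I\varphi_h(\xi-x)\varphi_h(\xi'-x)\,dx$. This kernel is $O(h^{-d})$ and vanishes for $|\xi-\xi'|>2h$, so $\iint\Lambda^2\le Ch^{-d}$. By Young's inequality, $\int\{\int\Lambda(\xi,\xi')f(\xi')\,d\xi'\}^2d\xi\le C\mathcal E(h)$.

The variance formula for U-statistics now gives $\operatorname{var}\hat{\mathcal E}(h)\le C\{\mathcal E(h)/n+n^{-2}h^{-d}\}$. Since $1/n=h^{2\beta+1}$,

$$\operatorname{var}\hat\gamma_m\le C\{\gamma h^{2\beta-2m}+h^{2(\beta-m+1)}+h^{4\beta-4m-d}\}\le C(\gamma R_m+R_m^2).$$

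The last step uses $\beta\ge m+1+d/2$. Thus (B.1) holds, and (a) and (b) follow as before.

*The lower bound.* Let $m\ge1$. Let $x$ be $1/4$ minus the distance to the center of the cube. Take $Q_0$, $Q_1$, $\chi$, and $\theta$ as in Appendix C, and let $\delta^2=\theta h^{\beta-m+1}$. Define

$$f_1=Q_1(x)\chi(10x)I_{\{x>\delta\}},\qquad f_0=\{Q_1(x)\chi(10x)-(Q_1-Q_0)(x)\chi(x/h)\}I_{\{x>0\}}.$$

By the derivative bounds of Case 1, both satisfy AS3 when $b$ is small and $n$ is large. The expression in braces equals $Q_0$ near $x=0$, so $f_0\in\mathcal F_{m+1}$. Also $f_1\in\mathcal F_m$, with $\gamma_m(f_1)\asymp\delta^2=\theta R_m$. The Kullback–Leibler divergence between the two data laws is

$$\frac n{2\sigma^2}\int(f_1-f_0)^2\le Cn\delta^4h^{2m-1}=C\theta^2\to0 .$$

Pinsker's inequality completes the proof. ∎
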